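# Sampling-based Reachability Analysis: Optimal Convergence Rates for Almost Every System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lew and Pavone proved that the convex hull of $M$ randomly sampled states converges almost surely to the convex hull of the reachable set. The rates known for general systems deteriorate with the number $d$ of uncertain inputs, which grows with the horizon. We show that adaptive sampling replaces $d$ by the state dimension $n$ in the exponent. For any compact uncertainty set and any reachability map with Lipschitz derivative, the Hausdorff error is $O(M^{-2/(n-1)})$ for almost every linear perturbation of the map. For Lipschitz maps, it is $O(M^{-2/(d+n-1)})$. We determine the optimal exponent under random perturbations for every Hölder smoothness $s\ge1$, and show that no i.i.d. scheme attains it. Under an explicit nondegeneracy condition, the exponent $2/(n-1)$ also holds when the dynamics themselves are perturbed.

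**Keywords:** Reachability analysis, adaptive sampling, smoothed analysis

## 1 Introduction

To certify a robot trajectory or a neural network, one must bound the outputs produced by all admissible uncertainties. A simple approach is to simulate the system many times and take the convex hull of the results. Lew and Pavone [1, Theorem 2] proved that with i.i.d. samples of full support, this estimator, called (**randUP**), converges almost surely to the convex hull of the reachable set. They left rates for future work, and proposed adversarial sampling as a heuristic acceleration.

The obstacle to fast convergence is dimension. Each time step brings a new disturbance, so the input dimension $d$ can be in the hundreds while the state dimension $n$ stays small.

**Contributions** We show that, outside a negligible family of problems, the inputs that determine the convex hull can be covered as cheaply as a set of dimension $n-1$. This leads to four results.

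1. An adaptive algorithm is accurate for every map of Hölder smoothness $s\ge1$ on any compact set. For almost every linear perturbation of the map, it reaches accuracy $\epsilon$ with $O(\epsilon^{-\gamma(s)})$ samples (Theorem 2), where
$$
\gamma(s)=\begin{cases} d/s-(d-n+1)/2, & 1\le s\le 2,\\ (n-1)/s, & s\ge 2.\end{cases}\tag{1}
$$
2. A single sampling rule, which needs no knowledge of the system, makes the convex hull of the samples converge for every system considered in [1]. It has the rates in the table below. For sufficiently smooth systems, the rate $M^{-2/(n-1)}$ holds without exception (Theorem 3).
3. For $s\ge2$, the same rates hold for almost every polynomial perturbation of the dynamics, provided extremal trajectories are nondegenerate (Theorem 4).
4. The exponent $\gamma(s)$ is optimal under random perturbations, whereas non-adaptive methods need order $\epsilon^{-d/s}$ samples (Theorem 5).

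| Reachability map | Earlier rate, with boundary assumptions | This paper, any compact set, almost every perturbation |
|---|---|---|
| Lipschitz | $(\log M/M)^{1/(d-1)}$ [2] | $M^{-2/(d+n-1)}$ |
| Lipschitz derivative | $(\log M/M)^{2/(d-1)}$ [3] | $M^{-2/(n-1)}$ |

The exponent improves when $d>n+1$ in the first row, and when $d>n$ in the second.

**Related work** The earlier rates in the table follow from [2, 3] for uniform samples on a smooth input boundary. They hold for every map in their classes: [2] requires boundary outputs to come from boundary inputs, and [3] requires a submersion. The closest result with an exponent independent of $d$ is [4], which parameterizes extremal trajectories by a sphere of dimension $n-1$. It concerns continuous-time, disturbance-affine systems with an invertible disturbance matrix and uncertainty sets of positive curvature. Liu et al. [5] prove minimax bounds for recovering the reachable set itself from i.i.d. samples. In the worst case, even maximizing one Hölder function takes order $\epsilon^{-d/s}$ adaptive samples [6], so some exceptional maps are unavoidable.

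Several of our tools are classical. The algorithm is a branch-and-bound scheme, analyzed through near-optimal sets as in scalar optimization [7, 8]. Its last step adapts the construction of Bronshtein and Ivanov [9]. The perturbation models come from smoothed analysis [10, 11] and prevalence [12].

Theorem 1 is related to results on almost every shadow boundary of a convex body, due to Ewald, Larman and Rogers [13] and to Jottrand, Larman and Mani [14]. We need more: a covering bound for *approximate* shadow boundaries, at all scales at once. Its proof uses ideas of Minty [15] and of Brøndsted and Rockafellar [16], and a slicing argument in the style of Marstrand and Mattila [17].

**Notation** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{Co}$ for the convex hull, and $d_H$ for the Hausdorff distance. The support function of a compact set $S$ is $h_S(u)=\max_{x\in S}\langle u,x\rangle$. It satisfies
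$$d_H(\mathrm{Co}\,S,\mathrm{Co}\,S')=\max_{|u|=1}|h_S(u)-h_{S'}(u)|.$$
The constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $n,d,s$ and the smoothness bound $H$.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,\theta,v_k),\qquad k=0,\dots,N-1,\tag{2}$$
where $x_k\in\mathbb R^n$, $\theta$ is an uncertain parameter, and $v_k$ collects the control and the disturbance. The input $z=(x_0,\theta,v_0,\dots,v_{N-1})$ ranges over a known nonempty compact set $Z\subset\mathbb R^d$. We assume $d\ge n\ge2$ and, after rescaling, $Z\subset[-1,1]^d$. No regularity of $Z$ is required.

Let $G(z)=x_N$ be the reachability map. A *sample* is an evaluation of $G$ at a point of $Z$. The goal is to estimate
$$K(G)=\mathrm{Co}\,G(Z),$$
whose support function we denote by $h_G$. Except in Section 5, $G$ may be any map from the cube to $\mathbb R^n$.

For $s\ge1$, let $r=\lceil s\rceil-1$. We write $\|G\|_s\le H$ if, on the cube, all partial derivatives of order at most $r$ are bounded by $H$, and those of order $r$ are $(s-r)$-Hölder with constant $H$. Thus $s=1$ means Lipschitz, and includes every system in [1]. The case $s=2$ means that the derivative is Lipschitz.

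For $A\in\mathbb R^{n\times d}$, we write $F+A$ for the map $z\mapsto F(z)+Az$. We call $A$ *$\sigma$-random* if its entries are independent and uniform on $[-\sigma,\sigma]$. Perturbations serve only to express how rare hard problems are. The algorithms never alter the map they are given.

## 3 Approximate Reachability Analysis using Near-Extremal Inputs

Samples are useful only where their outputs come close to the boundary of $K(G)$. For $\eta\ge0$, define
$$E_\eta(G)=\{z\in Z:\ \langle u,G(z)\rangle\ge h_G(u)-\eta\ \text{ for some unit vector }u\}.$$
These sets are compact, and decrease to $E_0(G)$ as $\eta\downarrow0$.

**Definition 1 (Thin Map).** For $\Lambda\ge1$, the map $G$ is *$\Lambda$-thin* if, for every $\rho\in(0,1]$, the set $E_{\rho^2}(G)$ can be covered by at most $\Lambda\rho^{-(n-1)}$ balls of radius $\rho$. It is *thin* if this holds for some finite $\Lambda$.

The algorithm locates these sets using local polynomial models. A *cube of level $\ell$* is one of the $2^{\ell d}$ closed cubes of half-side $\delta_\ell=2^{-\ell}$ that tile $[-1,1]^d$. For a cube $Q$ meeting $Z$, take a basis of the polynomials of degree at most $r$ restricted to $Z\cap Q$. Choose interpolation nodes in $Z\cap Q$ that maximize the absolute determinant of the evaluation matrix. These nodes are called Fekete points, and there are at most $b=\binom{d+r}{r}$ of them. Set
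$$\eta_\ell=(1+b)H(d\,\delta_\ell)^s.$$

> **Alg. 1: Adaptive sampling (adaUP)**
>
> **Parameters:** $s\ge1$, $H\ge1$, $\epsilon\in(0,1]$.
>
> Start with $\mathcal A_0=\{[-1,1]^d\}$. For $\ell=0,1,\dots$:
>
> 1. For each $Q\in\mathcal A_\ell$, sample $G$ at the Fekete points and form the interpolant $P_Q$.
> 2. Set $Y_\ell=\bigcup_{Q\in\mathcal A_\ell}P_Q(Z\cap Q)$. If $\eta_\ell\le\epsilon/4$, return $\widehat K=\mathrm{Co}\,Y_\ell$.
> 3. Keep $Q$ if $\langle u,P_Q(z)\rangle\ge h_{Y_\ell}(u)-2\eta_\ell$ for some $z\in Z\cap Q$ and some unit vector $u$.
> 4. Let $\mathcal A_{\ell+1}$ consist of those children of kept cubes that meet $Z$.

Its efficiency rests on a geometric fact that requires no smoothness.

**Theorem 1 (Almost Every Perturbation is Thin).** *Let $F:Z\to\mathbb R^n$ be continuous.*

*(a) The map $F+A$ is thin for Lebesgue-almost every $A$.*

*(b) Suppose that $|F|\le1$, and that $A$ is $\sigma$-random with $0<\sigma\le1$. For each $\beta\in(0,1)$, with probability at least $1-\beta$, the map $F+A$ is $(C\sigma^{-d/2}/\beta)$-thin. Here $C$ depends only on $n$ and $d$.*

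Theorem 1 yields the main sample bound.

**Theorem 2 (Convergence Rate of (adaUP)).** *Let $Z$ be any nonempty compact subset of the cube, and let $s\ge1$.*

*(a) If $\|G\|_s\le H$, then $d_H(\widehat K,K(G))\le\epsilon/4$. The algorithm uses at most $C\epsilon^{-d/s}$ samples. If $G$ is $\Lambda$-thin, it uses at most $C\Lambda\epsilon^{-\gamma(s)}$.*

*(b) Let $\|F\|_s<\infty$. For almost every $A$, the algorithm run on $F+A$ with any fixed valid bound $H$ uses $O(\epsilon^{-\gamma(s)})$ samples as $\epsilon\to0$.*

*(c) Let $\|F\|_s\le1$, let $A$ be $\sigma$-random with $0<\sigma\le1$, and take $H=1+d\sqrt n$. With probability at least $1-\beta$, simultaneously for all $\epsilon\in(0,1]$, the algorithm run on $F+A$ uses at most*
$$C\,\beta^{-1}\sigma^{-d/2}\,\epsilon^{-\gamma(s)}$$
*samples.*

The proofs are in Appendices A and B. The idea is to take the convex hull of the graph of $F$ in $\mathbb R^{n+d}$. A near-extremal input for $F+A$ gives an approximate normal of this body of the form $(u,A^\top u)$. The pairs consisting of a boundary point and a unit normal form a set of dimension $n+d-1$, however rough $F$ and $Z$ are. The special form of the normal imposes $d$ random equations, which leaves dimension $n-1$.

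**Outer-approximation** By part (a), padding $\widehat K$ by $\epsilon/4$ gives a set that contains the reachable set and is within $\epsilon/2$ of $K(G)$. This guarantee is deterministic. An exceptional map can increase the cost, but cannot make the answer unsafe.

**Boundary sampling** If $\partial G(Z)\subset G(\partial Z)$, as in [2, 3], one may run the algorithm on $\partial Z$. A smooth boundary meets $O(\delta_\ell^{-(d-1)})$ cubes of level $\ell$, so the worst-case exponents of those papers are retained.

## 4 Adversarial Sampling for Inner Approximations

The estimator in [1] is the convex hull of simulated states, and so lies inside $K(G)$. To obtain such an estimator, we use the final models to choose inputs whose outputs approach distant targets.

> **Alg. 2: Adversarial sampling (advUP)**
>
> 1. Run (adaUP), and let $\mathcal A$ be its final family of cubes.
> 2. Take a $\sqrt{2H\epsilon}$-net of the sphere $\{y\in\mathbb R^n:|y|=4H\}$, with at most $C\epsilon^{-(n-1)/2}$ points.
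> 3. For each net point $y$, minimize $|P_Q(z)-y|$ over $Q\in\mathcal A$ and $z\in Z\cap Q$. Sample $G$ at a minimizer $z_y$.
> 4. Return the convex hull of all sampled states.

The parameters can be removed by interleaving. Enumerate the pairs $(s,H)$ of positive integers by $j=1,2,\dots$. Stream $j$ runs (advUP) with the $j$-th pair, for $\epsilon=1,\frac12,\frac14,\dots$ in turn. It receives the samples whose indices are congruent to $2^{j-1}$ modulo $2^j$. This rule depends only on $Z$ and $n$. Let $\mathcal X^M$ be the convex hull of its first $M$ sampled states.

**Theorem 3 (Convergence Rate of the Sampled Convex Hulls).** *Let $\|G\|_s<\infty$ for an integer $s\ge1$. Then $\mathcal X^M\subset K(G)$, and*
$$d_H(\mathcal X^M,K(G))=O\big(M^{-\min\{s/d,\ 2/(n-1)\}}\big).$$
*If $G$ is also thin, then*
$$
d_H(\mathcal X^M,K(G))=\begin{cases}O(M^{-2/(d+n-1)}),&s=1,\\ O(M^{-2/(n-1)}),&s\ge2.\end{cases}
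$$
*In particular, the latter rates hold for $G=F+A$, for every $F$ with $\|F\|_s<\infty$ and almost every $A$. The implied constants may depend on $G$.*

The proof is in Appendix C. For integers $s\ge 2d/(n-1)$, the first bound already gives the exponent $2/(n-1)$. This covers all polynomial systems and all networks with $\tanh$ activations. Thinness lowers the required smoothness to $s=2$, whatever the horizon.

## 5 Leveraging the Structure of the Dynamics

For $N=1$, a linear perturbation of $G$ is a linear perturbation of $f$. For longer horizons, it need not come from any perturbation of $f$. We therefore also treat perturbations that stay within the class (2).

Write $\xi_k=(x_k,\theta,v_k)$. Call a system *nondegenerate* if, along every trajectory with input in $E_0(G)$:

- **(N1)** the points $\xi_0,\dots,\xi_{N-1}$ are distinct;
- **(N2)** the matrices $\partial_xf(\xi_k)$ are invertible for $1\le k\le N-1$.

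Condition (N1) holds whenever the control sets at different times are disjoint. Examples are open-loop controls with distinct values, and time-varying systems with time appended to the control. Condition (N2) holds for flows of smooth differential equations, and for their Euler discretizations with a small enough step.

**Theorem 4 (Almost Every Nondegenerate System is Thin).** *Let $f$ have a locally Lipschitz derivative. Let $\mathcal P$ be the space of $\mathbb R^n$-valued polynomials in $(x,\theta,v)$ of degree at most $2N-1$. For Lebesgue-almost every $\omega\in\mathcal P$, if the system with dynamics $f+\omega$ is nondegenerate, then its reachability map is thin.*

For these systems, Theorem 3 gives the rate $M^{-2/(n-1)}$. If $f$ has local smoothness $s\ge2$, Theorem 2 gives the sample bound $O(\epsilon^{-(n-1)/s})$.

Suppose that $f$ satisfies (N1) and (N2) along all admissible trajectories. By compactness, so does $f+\omega$ for all small $\omega$. The rates then hold for almost every small perturbation.

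The proof, in Appendix D, applies the dimension count of Section 3 to the state and adjoint equations.

## 6 Lower Bounds and Comparisons

In this section, algorithms may be randomized and may return any compact convex set. A query may reveal the value of the map and all its derivatives at a point. This includes gradient-based schemes such as (**robUP!**) from [1].

**Theorem 5 (Optimality of the Exponents).** *Let $Z=[-1,1]^d$ and $s\ge1$. There are $c,\sigma_0,\epsilon_0>0$, depending only on $n,d,s$, such that the following hold for $0<\sigma\le\sigma_0$, $0<\epsilon\le\epsilon_0$, and $\sigma$-random $A$.*

*(a) For every algorithm making $M\le c\epsilon^{-\gamma(s)}$ queries, there is a smooth $F$ with $\|F\|_s\le1$ such that the error on $F+A$ exceeds $\epsilon$ with probability at least $c$. This holds even if the algorithm is told $A$.*

*(b) If the query points are chosen independently of $F$ and $A$, the same conclusion holds for $M\le c\,\sigma^{d-n+1}\epsilon^{-d/s}$.*

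*(c) There is a fixed quadratic map $F_0$ such that, for every $A\in[-\sigma,\sigma]^{n\times d}$, any set of outputs of $F_0+A$ with an $\epsilon$-accurate convex hull has at least $c\epsilon^{-(n-1)/2}$ elements. If $M$ inputs are chosen independently of $A$, the convex hull of their outputs is $\epsilon$-accurate with probability at most $CM\epsilon^{d/2}\sigma^{-d}$.*

The proof is in Appendix E. Part (a) matches the dependence on $\epsilon$ in Theorem 2(c), for every $s$.

Part (c) shows that the exponent $2/(n-1)$ in Theorem 3 cannot be raised. It also separates the two sampling methods on one polynomial family. There, (randUP) needs order $\epsilon^{-d/2}$ samples under any fixed sampling distribution, while (advUP) needs only order $\epsilon^{-(n-1)/2}$.

## 7 Conclusion

For almost every perturbation of a reachability map with Lipschitz derivative, the optimal convergence exponent depends on the state dimension and not on the number of uncertain inputs. Attaining it requires adaptive sampling.

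Three limitations remain. The constants grow at least exponentially with $d$. We count simulations only, and not the cost of optimizing the local models over $Z$. Finally, for perturbations of the dynamics, we have not treated $s<2$ or degenerate systems.

## References

[1] T. Lew and M. Pavone. Sampling-based reachability analysis: A random set theory approach with adversarial sampling. CoRL, 2020. arXiv:2008.10180.

[2] T. Lew, L. Janson, R. Bonalli, and M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. L4DC, 2022. arXiv:2112.05745.

[3] T. Lew, R. Bonalli, L. Janson, and M. Pavone. Estimating the convex hull of the image of a set with smooth boundary: Error bounds and applications. arXiv:2302.13970.

[4] T. Lew, R. Bonalli, and M. Pavone. Convex hulls of reachable sets. arXiv:2303.17674.

[5] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606. See also arXiv:2610.40473.

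[6] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[7] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. NeurIPS, 2011.

[8] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.

[9] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

[10] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

[11] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[12] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27, 1992.

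[13] G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1970.

[14] L. Jottrand. *Shadow Boundaries of Convex Bodies*. PhD thesis, University College London, 2012. Chapter 1 is joint with D. Larman and P. Mani.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[16] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 16, 1965.

[17] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[18] W. Rudin. *Real and Complex Analysis*. Third edition, McGraw-Hill, 1987.

## Appendix A: Proof of Theorem 1

We use the Hardy–Littlewood inequality [18, Theorem 7.4]. For a finite Borel measure $\nu$ on $\mathbb R^m$ and $\Lambda>0$, it states that
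$$\mathrm{Leb}\Big\{x:\ \sup_{\rho>0}\rho^{-m}\nu(B(x,\rho))>\Lambda\Big\}\le C_m\,\nu(\mathbb R^m)/\Lambda.\tag{3}$$

**Lemma 1 (Random Slices).** *Let $\mu$ be a finite Borel measure on a Borel subset $T$ of a Euclidean space. Let $L:T\to\mathbb R^{m\times D}$ and $q:T\to\mathbb R^m$ be Borel. Suppose that each $L(t)$ has an invertible $m\times m$ submatrix whose inverse has norm at most $\kappa$. For $\omega$ uniform on $[-\tau,\tau]^D$, set*
$$\Gamma(\omega)=\sup_{\rho>0}\rho^{-m}\mu\{t:\ |L(t)\omega-q(t)|\le\rho\}.$$
*Then $\mathbb P(\Gamma>\Lambda)\le C_{m,D}(\kappa/\tau)^m\mu(T)/\Lambda$.*

*Proof.* The supremum may be taken over rational $\rho$, so $\Gamma$ is measurable. Partition $T$ into at most $2^D$ Borel sets, on each of which one set $I$ of columns provides the submatrix. By a union bound, it suffices to treat one such set.

Condition on the coordinates $\omega_{I^c}$, and define
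$$\psi(t)=L_I(t)^{-1}\big(q(t)-L_{I^c}(t)\omega_{I^c}\big).$$
If $|L(t)\omega-q(t)|\le\rho$, then $|\omega_I-\psi(t)|\le\kappa\rho$. Let $\nu$ be the image of $\mu$ under $\psi$. Then
$$\Gamma(\omega)\le\kappa^m\sup_{\rho>0}\rho^{-m}\nu(B(\omega_I,\rho)).$$
The measure $\nu$ does not depend on $\omega_I$, whose density is at most $(2\tau)^{-m}$. The claim follows from (3). ∎

**Proof of (b).** Set $\tau=\sqrt\sigma$ and $\widetilde A=A/\tau$. The entries of $\widetilde A$ are uniform on $[-\tau,\tau]$, and $\|\widetilde A\|\le\tau\sqrt{nd}$. Define
$$\mathcal K=\mathrm{Co}\{(F(z),\tau z):z\in Z\}\subset\mathbb R^{n+d}.$$
Let $\Pi$ be the Euclidean projection onto $\mathcal K$, which is 1-Lipschitz. Write $w-\Pi(w)=(u(w),a(w))\in\mathbb R^n\times\mathbb R^d$. We proceed in three steps.

*(1) One event for all scales.* Let
$$T=\{w=(w',w''):\ |w'|\le4,\ |w''|\le4\tau\sqrt{nd},\ |u(w)|\ge\tfrac12\}.$$
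This set does not depend on $A$, and its volume is at most $C\tau^d$.

For $w\in T$, some coordinate satisfies $|u_i(w)|\ge1/(2\sqrt n)$. Restricted to row $i$ of $\widetilde A$, the linear map $\widetilde A\mapsto\widetilde A^\top u(w)$ is $u_i(w)$ times the identity. Lemma 1 therefore applies with $m=d$ and $\kappa=2\sqrt n$. With probability at least $1-\beta$,
$$\mathrm{Leb}\{w\in T:\ |\widetilde A^\top u(w)-a(w)|\le\rho\}\le C\beta^{-1}\rho^d\quad\text{for all }\rho>0.\tag{4}$$
Fix an $A$ for which (4) holds.

*(2) Separated inputs give disjoint tubes.* Let $\rho\le\tau/8$. Take a maximal family $z_1,\dots,z_J\in E_{\rho^2}(F+A)$ with pairwise distances greater than $6\rho/\tau$. Let $u_i$ be a unit vector witnessing the membership of $z_i$, and put
$$p_i=(F(z_i),\tau z_i),\qquad \zeta_i=(u_i,\widetilde A^\top u_i).$$
Since $\langle\zeta_i,(F(z),\tau z)\rangle=\langle u_i,F(z)+Az\rangle$, we have
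$$\langle\zeta_i,p-p_i\rangle\le\rho^2\quad\text{for all }p\in\mathcal K.$$

For $t\in[1,2]$, let $p=\Pi(p_i+t\zeta_i)$. The projection inequality $\langle p_i+t\zeta_i-p,\ p_i-p\rangle\le0$ gives
$$|p-p_i|^2\le t\langle\zeta_i,p-p_i\rangle\le2\rho^2.$$
Consider the tube
$$T_i=\{p_i+t\zeta_i+e:\ 1\le t\le2,\ |e|\le\rho\}.$$
As $\Pi$ is 1-Lipschitz, each $w=p_i+t\zeta_i+e$ in $T_i$ satisfies
$$|\Pi(w)-p_i|\le3\rho,\qquad |(u(w),a(w))-t\zeta_i|\le4\rho.\tag{5}$$
The points $p_i$ are more than $6\rho$ apart, so the first inequality shows that the tubes are disjoint. Each has volume at least $c\rho^{n+d-1}$, because $|\zeta_i|\ge1$.

*(3) Counting.* For $w\in T_i$, the second inequality in (5) gives
$$|u(w)|\ge1-4\rho\ge\tfrac12,\qquad|\widetilde A^\top u(w)-a(w)|\le4(1+\sqrt{nd})\rho.$$
Moreover, $|w'|\le3+\rho$ and $|w''|\le\tau\sqrt d+2\tau\sqrt{nd}+\rho$. Hence $T_i\subset T$. By (4),
$$J\rho^{n+d-1}\le C\beta^{-1}\rho^d,\qquad\text{so}\qquad J\le C\beta^{-1}\rho^{-(n-1)}.$$

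By maximality, the balls of radius $6\rho/\tau$ around the $z_i$ cover $E_{\rho^2}(F+A)$. Each is covered by $C\tau^{-d}$ balls of radius $\rho$. This proves the required bound for $\rho\le\tau/8$. For $\tau/8<\rho\le1$, the whole cube is covered by $C\tau^{-d}$ balls of radius $\rho$. ∎

**Proof of (a).** Let $j\ge\max\{1,\max_Z|F|\}$ be an integer. Apply (b) to $F/j$ with $\sigma=1$, and let $\beta\to0$. Thus $F/j+A$ is thin for almost every $A\in[-1,1]^{n\times d}$.

Multiplication by $j$ preserves thinness, since $E_\eta(jG)=E_{\eta/j}(G)\subset E_\eta(G)$. Hence $F+A$ is thin for almost every $A\in[-j,j]^{n\times d}$. Let $j\to\infty$. ∎

## Appendix B: Proof of Theorem 2

*(1) Accuracy of the models.* By Cramer's rule and the maximality of the determinant, the Lagrange functions of the Fekete points are bounded in absolute value by 1 on $Z\cap Q$. Interpolation therefore has norm at most $b$ in the uniform norm on $Z\cap Q$. It reproduces polynomials of degree at most $r$ on that set.

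The Taylor polynomial of degree $r$ at the center of $Q$ approximates $G$ on $Q$ within $H(d\,\delta_\ell)^s$. It follows that
$$|G-P_Q|\le\eta_\ell\quad\text{on }Z\cap Q.\tag{6}$$

*(2) Correctness.* We show by induction that the cubes in $\mathcal A_\ell$ cover $E_0(G)$. This is clear for $\ell=0$. If it holds at level $\ell$, these cubes contain a maximizer of $\langle u,G\rangle$ for each unit vector $u$. Together with (6), this gives
$$|h_{Y_\ell}(u)-h_G(u)|\le\eta_\ell\quad\text{for all unit }u.\tag{7}$$
Let $z\in E_0(G)$, with witness $u$, lie in $Q\in\mathcal A_\ell$. Then
$$\langle u,P_Q(z)\rangle\ge h_G(u)-\eta_\ell\ge h_{Y_\ell}(u)-2\eta_\ell.$$
So $Q$ is kept, which completes the induction. At the last level, (7) gives $d_H(\widehat K,K(G))\le\epsilon/4$.

*(3) Number of samples.* Let $\ell_*$ be the last level, and let $N_\ell$ be the number of cubes kept at level $\ell$. The number of samples is at most
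$$b\Big(1+2^d\sum_{\ell<\ell_*}N_\ell\Big).$$
For $\ell<\ell_*$ we have $\eta_\ell>\epsilon/4$, so $\delta_\ell^{-s}\le C/\epsilon$. Summing the trivial bound $N_\ell\le\delta_\ell^{-d}$ gives $C\epsilon^{-d/s}$ samples.

Now suppose that $G$ is $\Lambda$-thin. By (6) and (7), every kept cube meets $E_{4\eta_\ell}(G)$. Set
$$\rho=\max\{\delta_\ell,2\sqrt{\eta_\ell}\}\le C\delta_\ell^{\min\{1,s/2\}}.$$
A ball of radius $\rho$ meets at most $C(\rho/\delta_\ell)^d$ cubes of level $\ell$. If $\rho\le1$, thinness and (1) give
$$N_\ell\le C\Lambda\rho^{d-n+1}\delta_\ell^{-d}\le C\Lambda\delta_\ell^{-s\gamma(s)}.$$
If $\rho>1$, the same inequalities follow from the trivial bound. Since $s\gamma(s)\ge n-1\ge1$, the sum over $\ell<\ell_*$ is geometric, and is at most $C\Lambda\epsilon^{-\gamma(s)}$. This proves (a).

Parts (b) and (c) follow from (a) and Theorem 1. For (c), note that $\|F+A\|_s\le1+d\sqrt n$. ∎

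## Appendix C: Proof of Theorem 3

We first show that (advUP) has error at most $\epsilon$ when $\|G\|_s\le H$. Let $Y=Y_{\ell_*}$. By (6), $Y\subset B(0,2H)$.

Fix a unit vector $u$, and let $x\in Y$ maximize $\langle u,\cdot\rangle$. There is $t\ge2H$ with $|x+tu|=4H$. Choose a net point $y=x+tu+e$ with $|e|^2\le2H\epsilon$. Let $x'\in Y$ be the nearest point to $y$ that the algorithm selects. Expanding $|x'-y|^2\le|x-y|^2$ gives
$$2t\langle u,x-x'\rangle\le2|e|\,|x'-x|-|x'-x|^2\le|e|^2.$$
Thus $\langle u,x'\rangle\ge h_Y(u)-\epsilon/2$. By (6) and (7),
$$\langle u,G(z_y)\rangle\ge h_G(u)-\epsilon.$$
All sampled states lie in $K(G)$, so the Hausdorff error is at most $\epsilon$.

Next, consider the interleaved rule. Every run is well defined even with invalid parameters: the number of levels is finite, and a cube attaining $h_{Y_\ell}(u)$ is always kept. Every run samples only points of $Z$. Hence $\mathcal X^M\subset K(G)$, and additional samples never increase the error.

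Fix a stream with valid parameters $(s,H)$. By Theorem 2(a), its run at accuracy $\epsilon$ uses $O(\epsilon^{-\kappa})$ samples, where
$$\kappa=\max\{d/s,\ (n-1)/2\}.$$
If $G$ is thin, we may instead take $\kappa=\max\{\gamma(s),(n-1)/2\}$.

The stream receives a fixed positive fraction of all samples, and the cost bounds of its runs grow geometrically. After $M$ samples in total, it has therefore completed a run with $\epsilon=O(M^{-1/\kappa})$. Substituting (1) gives the stated rates. ∎

## Appendix D: Proof of Theorem 4

Identify $\mathcal P$ with $\mathbb R^D$ through its coefficients. Write $g=f+\omega$, and let $G$ be the reachability map of $g$.

*(1) State and adjoint equations.* Fix an input $z$ and a unit vector $u$. Split $a=DG(z)^\top u$ according to the blocks of $z$, as $a=(\lambda_0,a_\theta,a_0,\dots,a_{N-1})$. Set $\lambda_N=u$. By the chain rule, there are adjoint vectors $\lambda_1,\dots,\lambda_{N-1}$ such that, for $0\le k<N$,
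$$
\begin{aligned}
g(\xi_k)&=x_{k+1}, & \partial_xg(\xi_k)^\top\lambda_{k+1}&=\lambda_k,\\
\partial_vg(\xi_k)^\top\lambda_{k+1}&=a_k, & \sum_{i=0}^{N-1}\partial_\theta g(\xi_i)^\top\lambda_{i+1}&=a_\theta.
\end{aligned}\tag{8}
$$
These are $m=d+n(2N-1)$ scalar equations. With all other variables fixed, they are affine in $\omega$.

*(2) A parameter space independent of $\omega$.* Let $\pi(y)$ be the lexicographically first nearest point of $Z$ to $y\in\mathbb R^d$. This map is Borel. Consider the parameters
$$t=(y,x_1,\dots,x_N,\lambda_1,\dots,\lambda_N)\in\mathbb R^m\times S^{n-1},$$
where $\lambda_N$ is the spherical coordinate. Let $\mu$ be the product of Lebesgue measure and surface measure.

For an integer $j\ge1$, associate with $t$ the vectors
$$z=\pi(y),\qquad a=2j\,(y-\pi(y)).\tag{9}$$
Then $t$ specifies every variable in (8). Let $R_j(t,\omega)\in\mathbb R^m$ be the vector of residuals. Let $T_j$ be the Borel set of parameters satisfying
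$$|t|\le j,\qquad|\xi_k-\xi_i|\ge1/j\quad(k\ne i),\qquad|\lambda_k|\ge1/j\quad(1\le k\le N).$$

We claim that the linear part of $\omega\mapsto R_j(t,\omega)$ is onto whenever the $\xi_k$ are distinct and $\lambda_1,\dots,\lambda_N$ are nonzero. Multiply an affine map by $\prod_{i\ne k}|\xi-\xi_i|^2$. The result lies in $\mathcal P$, has zero value and derivative at each $\xi_i$ with $i\neq k$, and can have any value and derivative at $\xi_k$. So the values and derivatives of $\omega$ at the $\xi_k$ can be prescribed independently. The map $X\mapsto X^\top\lambda_{k+1}$ on matrices is onto, and the claim follows.

This linear part depends continuously on $(\xi_k,\lambda_{k+1})_{k<N}$, and on nothing else. On $T_j$, these variables lie in a compact set where the claim applies. The largest $m\times m$ minor is therefore bounded away from zero. By Cramer's rule, the hypothesis of Lemma 1 holds.

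Apply that lemma for every $j$ and every integer $\tau\ge1$. For almost every $\omega$, we obtain finite constants $\Gamma_j$ such that
$$\mu\{t\in T_j:\ |R_j(t,\omega)|\le\rho\}\le\Gamma_j\rho^m\quad\text{for all }j\ge1,\ \rho>0.\tag{10}$$

*(3) Near-extremal inputs give approximate solutions.* Fix such an $\omega$, and suppose that $g$ is nondegenerate. From now on, constants may depend on the system.

By compactness, (N1) and (N2) hold on $E_{\eta}(G)$ for some $\eta>0$. For $z\in E_\eta(G)$ and unit $u$, let $t(z,u)$ consist of the true states and adjoints, together with $y=z+a/(2j)$, where $a=DG(z)^\top u$. By (N2), the adjoints $\lambda_1,\dots,\lambda_N$ do not vanish. We can therefore choose $j$ so large that:

- $DG$ is $j$-Lipschitz on the cube;
- $|t(z,u)|\le j-1$ for all these pairs $(z,u)$;
- the true separations $|\xi_k-\xi_i|$ and the norms $|\lambda_1|,\dots,|\lambda_N|$ are at least $2/j$ for all these pairs.

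Let $\rho^2\le\eta$, and let $z\in E_{\rho^2}(G)$ have witness $u$. Taylor's inequality gives
$$\langle a,\tilde z-z\rangle\le\rho^2+\tfrac j2|\tilde z-z|^2\quad\text{for all }\tilde z\in Z.$$
Take any $t$ within distance $\rho$ of $t(z,u)$, with first component $y$, and put $\Delta=\pi(y)-z$. Since $|\pi(y)-y|\le|z-y|$,
$$|\Delta|^2\le2\langle\Delta,y-z\rangle\le\frac{\langle a,\Delta\rangle}{j}+2\rho|\Delta|\le\rho^2+\tfrac12|\Delta|^2+2\rho|\Delta|.$$
It follows that
$$|\pi(y)-z|\le5\rho,\qquad|2j(y-\pi(y))-a|\le12j\rho.\tag{11}$$

All variables specified by $t$ are thus within $C\rho$ of an exact solution of (8). Since $g$ and $Dg$ are locally Lipschitz, $|R_j(t,\omega)|\le C\rho$. Also, $t\in T_j$ once $\rho$ is below a threshold that does not depend on $(z,u)$.

*(4) Counting.* For such $\rho$, take a maximal family $z_1,\dots,z_J\in E_{\rho^2}(G)$ with pairwise distances greater than $10\rho$, and with witnesses $u_i$. By (11), the $\rho$-neighborhoods of the points $t(z_i,u_i)$ are disjoint. Each has $\mu$-measure at least $c\rho^{m+n-1}$. Hence (10) gives $J\le C\rho^{-(n-1)}$.

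By maximality, $E_{\rho^2}(G)$ is covered by $J$ balls of radius $10\rho$, and so by $CJ$ balls of radius $\rho$. For $\rho$ above the threshold, a bounded number of balls covers the cube. Thus $G$ is thin. ∎

## Appendix E: Proof of Theorem 5

*(1) A quadratic map.* Write $z=(z',z'')\in\mathbb R^{n-1}\times\mathbb R^{d-n+1}$, and set
$$F_0(z)=\alpha\,(z',-|z|^2/2),$$
where $\alpha>0$ is small enough that $\|F_0\|_s\le\frac12$. Take $\sigma_0=\alpha/(8\sqrt{nd})$, so that $\|A\|\le\alpha/8$. Let $G_0=F_0+A$.

For $t\in\mathbb R^{n-1}$ with $|t|\le\frac12$, define
$$u_t=(t,1),\qquad z_t=(t,0)+A^\top u_t/\alpha.$$
Then $|u_t|<2$ and $|z_t|\le\frac34$. Completing the square gives
$$h_{G_0}(u_t)-\langle u_t,G_0(z)\rangle=\tfrac\alpha2|z-z_t|^2.\tag{12}$$
The set $\Sigma_A=\{z_t:|t|\le\frac12\}$ is an affine image of an $(n-1)$-dimensional ball. Distances are distorted by a factor between $7/8$ and $9/8$.

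*(2) Proof of (c).* By (12), if the convex hull of the outputs is $\epsilon$-accurate, then every $z_t$ is within $2\sqrt{\epsilon/\alpha}$ of a sampled input. Covering $\Sigma_A$ in this way requires $c\epsilon^{-(n-1)/2}$ inputs.

The point $z_t$ with $t=0$ is uniform on a cube of half-side $\sigma/\alpha$. It is this close to a given input with probability at most $C\epsilon^{d/2}\sigma^{-d}$. A union bound finishes the proof of (c).

*(3) Random bumps.* In (a) and (b), the hard map must be chosen before $A$. We therefore scatter bumps over the whole cube.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. Set $\eta=8\epsilon$ and $\delta=C_1\eta^{1/s}$. For bits $\iota_j\in\{0,1\}$, define
$$F(z)=F_0(z)+\eta\,e_n\sum_{j\in\mathbb Z^d}\iota_j\,\psi(z/\delta-j),$$
where $e_n$ is the last coordinate vector. Only finitely many bits matter, and each point lies in at most $2^d$ supports.

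The derivatives of order $k\le r+1$ of the added term are bounded by $C\eta\delta^{-k}$. For $\delta\le1$, its norm $\|\cdot\|_s$ is therefore at most $C\eta\delta^{-s}$. Choosing $C_1$ large and then $\epsilon_0$ small ensures $\|F\|_s\le1$.

Define two sets of indices, which depend on $A$:

- $J_1$ consists of the $j$ for which $\delta(j+[-\frac12,\frac12]^d)$ comes within $\sqrt{\eta/\alpha}$ of $\Sigma_A$;
- $J_2\supset J_1$ consists of the $j$ for which $\delta(j+[-1,1]^d)$ comes within $\sqrt{2^{d+1}\eta/\alpha}$ of $\Sigma_A$.

For small $\epsilon_0$, both neighborhoods of $\Sigma_A$ lie in $Z$. Let $\varrho=\max\{\delta,\sqrt\eta\}$. Counting lattice cubes near the flat disc $\Sigma_A$ gives, uniformly in $A$,
$$|J_1|\asymp|J_2|\asymp\delta^{-d}\varrho^{d-n+1}\asymp\epsilon^{-\gamma(s)}.\tag{13}$$
Choose an integer $m$, independent of $A$, with $c_1m\le|J_1|\le|J_2|\le m$. Let the bits be independent of each other and of $A$, with $\mathbb P(\iota_j=1)=1/(2m)$. Put $G=F+A$.

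Call the pattern in which all bits in $J_2$ vanish *blank*. For the blank pattern, $h_G(u_t)=h_{G_0}(u_t)$ for all $t$. Indeed, $G=G_0$ on the larger neighborhood. Outside it, the deficit (12) is at least $2^d\eta$, and the bumps add at most $2^d\eta$.

If instead a bit in $J_1$ equals 1, then (12) gives $h_G(u_t)\ge h_{G_0}(u_t)+\eta/2$ for some $t$. Since $|u_t|<2$, the resulting convex hull is at distance greater than $\eta/4=2\epsilon$ from that of the blank pattern.

*(4) Proof of (a).* Condition on $A$, on the algorithm's randomness, and on the bits outside $J_2$. Run the algorithm on the blank pattern. Let $S$ be the set of indices whose bump support contains a query point, so that $|S|\le2^dM$.

For each $j\in J_1\setminus S$, switching on only the bit $j$ changes no answer, and hence does not change the output. The algorithm therefore fails either on the blank pattern or on all of these one-bit patterns.

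The blank pattern has probability at least $\frac12$. Each one-bit pattern has probability at least $1/(4m)$. The conditional probability of failure is thus at least $c_1/8$ whenever
$$|S\cap J_1|\le|J_1|/2.\tag{14}$$
By (13), condition (14) always holds if $M\le c\epsilon^{-\gamma(s)}$. Since the bits are independent of $A$, averaging gives a fixed $F$ with the claimed failure probability.

*(5) Proof of (b).* Now $S$ is independent of $A$ and of the bits. Let $a''$ be the last $d-n+1$ entries of the last row of $A$, and condition on the other entries. The affine span of $\Sigma_A$ is a graph
$$z''=\varphi(z')+a''/\alpha,$$
where $\varphi$ is affine, is 1-Lipschitz, and does not depend on $a''$.

If $j=(j',j'')$ belongs to $J_1$, then $\delta j$ is within $C\varrho$ of this graph. Hence
$$|\delta j''-\varphi(\delta j')-a''/\alpha|\le C\varrho.$$
This event has probability at most $C(\varrho/\sigma)^{d-n+1}$, so
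$$\mathbb E\,|S\cap J_1|\le CM(\varrho/\sigma)^{d-n+1}.$$
If $M\le c\,\sigma^{d-n+1}\epsilon^{-d/s}$ with $c$ small, then (13) shows that the right-hand side is at most $c_1m/4$. By Markov's inequality, (14) holds with probability at least $\frac12$. The argument of step (4) then gives a fixed $F$ with failure probability at least $c_1/16$. ∎
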